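# Convexifying Knapsack and Color Constraints Separately: Exact Gaps for Equal Capacities and for Knapsack-Dependent Colors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multiple knapsack problem with color constraints (MKCP), items are assigned to admissible knapsacks, and no knapsack may receive more than $K$ colors. We ask how closely its polytope can be approached by treating capacities and colors separately. To this end, we intersect the entire multiple knapsack polytope with the convex hull, for each knapsack, of the fractional loads that use at most $K$ colors. The gap of this relaxation is measured over all nonnegative profit vectors.

For equal capacities and every $K$, the gap is exactly $1/(1-\Omega)=2.3102\ldots$, where $\Omega e^{\Omega}=1$. For arbitrary capacities it is at most $(e-1)/(e-2)=2.3922\ldots$, and this value is exact if the color of an item may depend on the knapsack. For a single knapsack, the ordinary linear programming relaxation has gap exactly 2 when $K\ge2$, and exactly 3 when $K=1$.

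**Key Words:** multiple knapsack problem; color constraints; integrality gap; valid inequalities; dependent rounding.

## 1 Introduction

Dawande and Kalagnanam [5] introduced the MKCP to model the matching of orders to surplus steel slabs. Orders are items, slabs are knapsacks, and the color of an order is its route through the mill. A slab may be cut once, so it can carry $K=2$ colors. Their polyhedral study draws on two sources of inequalities: those inherited from the multiple knapsack problem (MKP), and those expressing the color limit.

Suppose that both sources are exhausted. We impose *every* valid inequality for the MKP and, for each knapsack, *every* inequality satisfied by its fractional loads with at most $K$ colors. How far can the result be from the MKCP polytope? Without colors, the plain linear programming relaxation is already within a factor of 2, by the rounding of Shmoys and Tardos [13][4]. We show that with colors, all these inequalities together do not recover the factor 2. We find the exact factor for equal capacities, and also for arbitrary capacities when colors may depend on the knapsack.

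The closest earlier results treat capacity and color jointly. If the exact integer hull of each colored knapsack is imposed, the independent rounding of Fleischer, Goemans, Mirrokni and Sviridenko [7] loses at most $e/(e-1)$. Forrest, Kalagnanam and Ladanyi [8] use column generation on industrial instances, and Shachnai and Tamir [12] give approximation schemes for class-constrained packing. Our subject is the strength of relaxations, in the sense of Bodur et al. [3], and we claim no better approximation algorithm.

For the relaxation studied here, the best bound we know from earlier methods is $1/(1-e^{-1/2})=2.5414\ldots$. It is obtained by halving the fractional solution and rounding as in [7]. For a related coverage problem, Schäfer and Zweers [11] combine a matching step with a coverage step and pay the product $2e/(e-1)$ of the two losses. Our roundings interleave such steps, and our examples show that the resulting constants are best possible in the two settings above.

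Section 2 defines the relaxations and records two rounding tools. Section 3 treats equal capacities and Section 4 treats arbitrary capacities. Section 5 returns to the linear programming relaxation of [5]. Section 6 summarizes the results and states what remains open.

## 2 Relaxations for MKCP

| Symbol | Meaning |
|---|---|
| $O_i>0$ | weight of item $i$ |
| $O(S)$ | total weight of a set $S$ of items |
| $W_j$ | capacity of knapsack $j$ |
| $N_j$ | items admissible for knapsack $j$, all with $O_i\le W_j$ |
| $M_i$ | knapsacks admissible for item $i$ |
| $c(i)$ | color of item $i$ |
| $K\ge1$ | number of colors allowed in a knapsack |
| $x^j$ | the vector $(x_{ij})_{i\in N_j}$ |
| $\chi^S$ | characteristic vector of $S$ |

Table 1: Notation

A set $S\subseteq N_j$ is *feasible* for $j$ if $O(S)\le W_j$ and $S$ has at most $K$ colors. Let $P_{MKCP}$ be the convex hull of the assignments of disjoint feasible sets to the knapsacks. Let $P_{MKP}$ be the same hull without the color limit. We also consider *knapsack-dependent colors*, where knapsack $j$ uses its own coloring $c_j(i)$. All our upper bounds hold for this variant. A lower bound uses it only where we say so.

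Let $P_{LP}$ be the projection onto $x$ of the relaxed first formulation of [5]:

$$\sum_{i\in N_j}O_ix_{ij}\le W_j,\qquad \sum_{j\in M_i}x_{ij}\le1,\qquad \sum_c y_j^c\le K,\qquad 0\le x_{ij}\le y_j^{c(i)}\le1 .$$

Convexifying the choice of colors in knapsack $j$ gives

$$R_j=\operatorname{conv}\Big\{z\in[0,1]^{N_j}:\ \sum_iO_iz_i\le W_j,\ \text{the support of } z \text{ has at most } K \text{ colors}\Big\}.$$

We put

$$P_{COL}=\Big\{x:\ x^j\in R_j\ \ \forall j,\quad \sum_{j\in M_i}x_{ij}\le1\ \ \forall i\Big\},\qquad Q=P_{MKP}\cap P_{COL}.$$

Then $P_{MKCP}\subseteq Q\subseteq P_{COL}\subseteq P_{LP}$. For $K=2$, the polytope $P_{COL}$ has a compact extended formulation with one block for each knapsack and pair of colors [2].

The relaxation $Q$ satisfies the color constraints of [5]. It also satisfies the strengthened cover and multiple cover inequalities of that paper. Each of their right-hand sides is the smaller of two numbers, one valid for $P_{MKP}$ and the other for $P_{LP}$.

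The *gap* of a relaxation $X$ on a class of instances is the least $\alpha$ such that $X\subseteq\alpha P_{MKCP}$ throughout the class. All our polytopes are down-closed in the nonnegative orthant. Hence the gap is also the supremum of $\max_X px/\max_{P_{MKCP}}px$ over instances and profit vectors $p\ge0$ (see [3]).

**Example 1:** Take one knapsack of capacity $Kq$, and $Kq$ colors divided into $q$ blocks of size $K$. Each color has one item of weight 1 and profit 1. Each block also has one heavy item, of weight $Kq$ and profit $K$, with a color from that block. The integer optimum is $K$.

Give every item the value $(1-1/q)/q$. This point is in $P_{COL}$, since it is the average over the blocks of $1-1/q$ times the characteristic vector of the block's items. It is also in $P_{MKP}$: load all unit items with probability $1/q$, and a random heavy item otherwise. Its profit is $2K(1-1/q)$. Thus $Q$ has gap at least 2 even for one knapsack.

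A vertex of a fractional knapsack polytope has at most one fractional coordinate. So every point of $R_j$ is a convex combination of points

$$\chi^S+\lambda\chi^{\{a\}},\qquad a\notin S,\quad 0\le\lambda<1,\quad O(S)+\lambda O_a\le W_j,\tag{1}$$

where $S\cup\{a\}$ has at most $K$ colors. For an integral vertex we take $\lambda=0$ and let $a$ be an artificial item with no weight and no color.

In our roundings each knapsack *offers* a random feasible set, and different offers may overlap. The following standard argument (compare [7]) resolves the overlaps.

**Lemma 2.1** *Let $x\ge0$ and $\rho>0$. Suppose that, for every item $i$ and every $J\subseteq M_i$, some knapsack of $J$ offers $i$ with probability at least $\rho\sum_{j\in J}x_{ij}$. Then $\rho x\in P_{MKCP}$.*

**Proof:** Fix $p\ge0$ and give each item to the most profitable knapsack that offers it. This assignment is feasible. Item $i$ earns more than $\tau\ge0$ with probability at least $\rho\sum_{j:p_{ij}>\tau}x_{ij}$. Integrating over $\tau$ and summing over $i$ gives expected profit at least $\rho\,px$. Since $p\ge0$ was arbitrary and $P_{MKCP}$ is down-closed, the claim follows. □

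We also use the dependent rounding theorem of Gandhi, Khuller, Parthasarathy and Srinivasan [9]. It states that values in $[0,1]$ on the edges of a bipartite graph can be randomly rounded to 0 or 1 with three properties:

- The expectation on each edge is preserved.
- The sum at each vertex is rounded to its floor or ceiling.
- For any set of edges at a common vertex, the probability that all become 0 is at most the product of their individual probabilities of becoming 0.

**Lemma 2.2** *Let $b_{ij}\ge0$ satisfy $\sum_jb_{ij}\le1$ and $B_j:=\sum_ib_{ij}\le1$. There is a random matching of items to knapsacks that contains each pair $ij$ with probability $b_{ij}$, and that covers any set $J$ of knapsacks with probability at most $\prod_{j\in J}B_j$.*

**Proof:** Add a vertex on the item side, joined to each knapsack $j$ by an edge of value $1-B_j$, and apply the theorem. Every knapsack receives exactly one edge. It is matched to a real item exactly when its added edge becomes 0. □

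## 3 Knapsacks of Equal Capacity

Let $\Omega=0.5671\ldots$ be the solution of $\Omega=e^{-\Omega}$, and put

$$\theta=1-\Omega,\qquad \eta=\theta-\Omega^2=0.1112\ldots$$

Suppose that all capacities equal $W$. Call an item *large* if $O_i>W/2$, and *small* otherwise. Let $\beta(z)$ be the sum of the coordinates of $z$ on large items. The inequalities

$$\beta(x^j)\le1\qquad\text{for all } j\tag{2}$$

are valid for $P_{MKP}$.

**Theorem 3.1** *For every $K\ge1$, the gap of $Q$ on instances with equal capacities is exactly $1/(1-\Omega)$. The same is true of $P_{COL}$ together with the inequalities (2).*

Thus, once $P_{COL}$ is imposed, one inequality per knapsack does as well in the worst case as all of $P_{MKP}$. We prove the upper bound for the weaker relaxation and the lower bound for $Q$.

### 3.1 The Upper Bound

We first plan the offers of one knapsack. Below, $r_i$ will be the probability that it offers the large item $i$ alone, as directed by a matching. The number $t_S$ will be the probability that it offers $S$ by its own random choice.

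**Lemma 3.2** *Let $z\in R_j$ with $\beta(z)\le1$. There are numbers $r_i\ge0$ for the large items and $t_S\ge0$ for the feasible sets such that, with $t(i)=\sum_{S\ni i}t_S$:*

*(a) $t(i)\ge\Omega z_i$ for small $i$, and $r_i+\Omega\,t(i)\ge\theta z_i$ for large $i$;*

*(b) $r_i\le\theta z_i$, and the sum of $t_S$ over the sets containing a large item is at most $\Omega$;*

*(c) $\sum_ir_i+\sum_St_S\le1$.*

**Proof:** For every point $z$ of the form (1), without assuming $\beta(z)\le1$, we find numbers satisfying (a), (b) and

$$\sum_ir_i+\sum_St_S\le1+\eta(\beta(z)-1).\tag{3}$$

These conditions are preserved by convex combinations, and (3) gives (c) when $\beta(z)\le1$. The set $S$ in (1) contains at most one large item, so there are four cases. Numbers not mentioned are zero.

1. *All items of $S\cup\{a\}$ are small.* If $\lambda\le1/2$, put $t_S=\Omega$ and $t_{\{a\}}=\Omega\lambda$.

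   If $\lambda>1/2$, let $D=W-O_a\ge W/2$. Each item of $S$ weighs at most $D$, and $O(S)\le W-O_a/2\le3D/2$. We can therefore partition $S$ into $S_1,S_2$, each of weight at most $D$. Indeed, if $O(S)>D$, it suffices to choose $S_1$ with weight in $[D/2,D]$. Take a single item of such a weight if there is one, and otherwise add items until the weight reaches $D/2$. Now give the value $\Omega/2$ to each of $S$, $S_1\cup\{a\}$ and $S_2\cup\{a\}$.

   Either way, the total is at most $3\Omega/2\le\Omega+\Omega^2=1-\eta$, and $\beta(z)=0$.

2. *Only $a$ is large.* Put $t_S=\Omega$ and $r_a=\theta\lambda$. The total is $1+\theta(\lambda-1)\le1+\eta(\lambda-1)$, and $\beta(z)=\lambda$.

3. *$S$ contains a large item $g$, and $a$ is small.* The set $S'=(S\setminus\{g\})\cup\{a\}$ is feasible, since $O(S\setminus\{g\})<W/2$. Put $t_{S'}=\Omega$ and $r_g=\theta$. The total is 1, and $\beta(z)=1$.

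4. *$S$ contains a large item $g$, and $a$ is large.* Put $t_S=\Omega$, $r_g=\eta$ and $r_a=\theta\lambda$. Then $r_g+\Omega\,t(g)=\theta$. The total is $1-\Omega^2+\theta\lambda\le1+\eta\lambda$, and $\beta(z)=1+\lambda$.

In each case (a) and (b) are immediate. □

**Lemma 3.3** *If all capacities are equal and $x\in P_{COL}$ satisfies (2), then $\theta x\in P_{MKCP}$.*

**Proof:** Apply Lemma 3.2 to each $x^j$, obtaining $r_{ij}$, $t_{jS}$ and $t_j(i)$. For large items let $b_{ij}=r_{ij}/\theta\le x_{ij}$. By (2) and the assignment constraints, Lemma 2.2 applies to $b$. Draw its random matching.

By (c), $\sum_St_{jS}\le\Omega+\theta(1-B_j)$. By (b), we can split $t_{jS}=t'_{jS}+t''_{jS}$ into nonnegative parts with

$$\sum_St'_{jS}\le\Omega,\qquad\sum_St''_{jS}\le\theta(1-B_j),$$

where $t''_{jS}=0$ whenever $S$ contains a large item.

Each knapsack $j$ now takes at most one of the following actions. Its random choices are independent of the matching and of the other knapsacks.

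- With probability $t'_{jS}$, it offers $S$.
- With probability $\theta$, it consults the matching. If matched, it offers its matched item alone. If unmatched, it offers $S$ with conditional probability $t''_{jS}/(\theta(1-B_j))$.

In all remaining events it offers nothing. Fix an item $i$ and a set $J\subseteq M_i$, and let $\xi=\sum_{j\in J}x_{ij}\le1$. Let $f$ be the probability that no knapsack of $J$ offers $i$. By Lemma 2.1 it suffices to show $f\le1-\theta\xi$.

*Case A: Item $i$ is small.* Let $Y_j$ indicate that $j$ is matched, and put

$$\alpha_j=\sum_{S\ni i}t'_{jS}\le\Omega,\qquad\gamma_j=\frac{1}{1-B_j}\sum_{S\ni i}t''_{jS}\le\theta,$$

with $\gamma_j=0$ if $B_j=1$. Then

$$f=\mathbb E\prod_{j\in J}(1-\alpha_j-\gamma_j+\gamma_jY_j).$$

The product is a multilinear polynomial in the $Y_j$ with nonnegative coefficients. By Lemma 2.2, replacing each $Y_j$ by $B_j$ gives an upper bound. Hence

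$$f\le\prod_{j\in J}(1-t_j(i))\le e^{-\Omega\xi}\le1-(1-e^{-\Omega})\xi=1-\theta\xi,$$

where the last inequality is convexity in $\xi$.

*Case B: Item $i$ is large.* Let $X_{ij}$ indicate that $i$ is matched to $j$. Put $\bar r=\sum_{j\in J}r_{ij}$ and $\bar t=\sum_{j\in J}t_j(i)$. No set containing $i$ has $t''_{jS}>0$. So, given the matching, knapsack $j$ fails to offer $i$ with probability

$$1-t_j(i)-\theta X_{ij}\le(1-t_j(i))(1-\theta X_{ij}).$$

At most one $X_{ij}$ equals 1. Therefore

$$f\le(1-\bar r)e^{-\bar t}\le\frac{1-\bar r}{1+\bar t}.$$

By (a), $1-\bar r\le1-\theta\xi+\Omega\bar t$. Since $\Omega\le1-\theta\xi$, this is at most $(1-\theta\xi)(1+\bar t)$, as required. □

### 3.2 The Lower Bound

We combine Example 1 with a symmetric set system of the kind used for maximum coverage gaps [1].

**Lemma 3.4** *For every $K\ge1$, the gap of $Q$ on instances with equal capacities is at least $1/(1-\Omega)$, even with profits that depend only on the item.*

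**Proof:** Let $h\ge2$ be an integer, and put $d=h^2$, $m=d^2$ and $W=Kdm^d$. There are $m$ knapsacks of capacity $W$, and $Kd$ colors divided into $d$ blocks of size $K$.

- For each color $c$ and each $d$-tuple of knapsacks, repetitions allowed, there is a small item of color $c$, weight 1 and profit $1/W$. It is admissible for the knapsacks in its tuple. There are $W$ such items.
- There are $m$ large items of weight $W$ and profit $\Omega/m$, admissible everywhere. Each block supplies the colors of $d$ of them.

*Integer solutions.* Suppose that $\tau m$ knapsacks hold no large item. Only these can hold small items. If $n_c$ of them use color $c$, then $\sum_cn_c\le K\tau m$. At least a fraction $(1-n_c/m)^d$ of the small items of color $c$ is unassigned. By convexity, the profit is at most

$$\Omega(1-\tau)+1-(1-\tau/d)^d .$$

As $h\to\infty$, this tends uniformly on $[0,1]$ to the concave function $\Omega(1-\tau)+1-e^{-\tau}$. Its maximum is attained at $\tau=\Omega$ and equals $(1+\Omega)(1-\Omega)$.

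*A point of $Q$.* On admissible pairs, let $x_{ij}=(1-1/h)/d$ for small items and $x_{ij}=(1-1/h)/m$ for large items.

To see that $x\in P_{MKP}$, make each knapsack a *collector* independently with probability $1/h$. Choose a uniformly random bijection from knapsacks to large items, and give each non-collector its image. Send each small item to a uniformly random admissible collector, if it has one. This assignment respects the capacities.

A large item goes to $j$ with probability $x_{ij}$. A small item with $k\le d$ admissible knapsacks goes to each of them with probability

$$\frac{1-(1-1/h)^k}{k}\ge\frac{1-(1-1/h)^d}{d}\ge\frac{1-1/h}{d}.$$

Here the first expression is nonincreasing in $k$, and $(1-1/h)^d\le e^{-h}\le1/h$. So $x\in P_{MKP}$.

For each block, consider the vector equal to $1-1/h$ on its small items in $N_j$, to $(1-1/h)/d$ on its large items, and to zero elsewhere. It uses at most $K$ colors and has weight at most $(1-1/h)(W/d+W)\le W$. The average of these $d$ vectors is $x^j$. Hence $x\in Q$.

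A random tuple has on average at least $d-\binom d2/m\ge d-1$ distinct entries. So the profit of $x$ is at least $(1-1/h)(\Omega+1-1/d)$, which tends to $1+\Omega$. □

Lemmas 3.3 and 3.4 prove Theorem 3.1.

## 4 Knapsacks of Arbitrary Capacity

With unequal capacities, an item can be large for one knapsack and small for another. The two cases of Lemma 3.3 are then no longer separate. We respond by making the probability of consulting the matching random, with one value shared by all knapsacks.

**Theorem 4.1** *For every $K\ge1$ and arbitrary capacities, the gaps of $P_{COL}$ and $Q$ are at most $(e-1)/(e-2)$. If colors may depend on the knapsack, both gaps equal $(e-1)/(e-2)$.*

### 4.1 The Upper Bound

The density used below also appears in the local search potential of Filmus and Ward [6].

**Lemma 4.2** *If $x\in P_{COL}$, then $\frac{e-2}{e-1}\,x\in P_{MKCP}$.*

**Proof:** By (1) we can write $x^j=s^j+b^j$. Here $s^j$ is a convex combination of characteristic vectors of feasible sets, and $b^j\ge0$ has coordinate sum at most 1. Since $b\le x$, Lemma 2.2 provides a random matching with marginals $b_{ij}$.

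Independently, draw one number $u\in[0,1]$ with density $e^u/(e-1)$. Given $u$ and the matching, the knapsacks act independently. With probability $u$, knapsack $j$ offers a random feasible set with marginals $s^j$. With probability $1-u$, it offers its matched item, if it has one.

Fix $i$ and $J\subseteq M_i$. Write $b=\sum_{j\in J}b_{ij}$, $s=\sum_{j\in J}s_{ij}$ and $\xi=b+s\le1$. As in Case B above, the probability that no knapsack of $J$ offers $i$ is at most

$$F(b,s)=\frac1{e-1}\int_0^1\big(1-(1-u)b\big)\,e^{-us}\,e^u\,du .$$

If $b+s=1$, the integrand is the derivative of $(u-1)e^{ub}$. Thus $F(b,s)=1/(e-1)$ for every such pair.

Now let $0<\xi\le1$. The function $\tau\mapsto F(\tau b/\xi,\tau s/\xi)$ is convex on $[0,1]$, because a product of nonnegative, nonincreasing convex functions is convex. Its values at 0 and 1 are 1 and $1/(e-1)$. At $\tau=\xi$ we obtain

$$F(b,s)\le1-\frac{e-2}{e-1}\,\xi .$$

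Lemma 2.1 completes the proof. □

### 4.2 The Lower Bound

In the following construction, a knapsack sees an entire smaller instance as one color. If it takes all the items of that instance, the knapsacks of that instance become useless.

**Lemma 4.3** *For every $K\ge1$, the gap of $Q$ with knapsack-dependent colors is at least $(e-1)/(e-2)$, even with profits that depend only on the item.*

**Proof:** Fix an integer $L\ge2$. We build instances $I_0,\dots,I_L$. Let $T_\ell$ be the total profit of the items of $I_\ell$. We also define an upper bound $V_\ell$ on its integer optimum, and put $U_\ell=T_\ell-V_\ell$.

The instance $I_0$ has one item, of level 0, weight 1 and profit 1, and no knapsack. Thus $T_0=1$ and $V_0=0$. For $\ell\ge1$, the instance $I_\ell$ is formed as follows.

- There are $\ell$ *groups*. Each has $L$ new knapsacks and its own $KL^2$ disjoint copies of $I_{\ell-1}$, divided into $L^2$ blocks of $K$ copies.
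- The capacity $W^{(\ell)}$ of a new knapsack is the total item weight in the copies of its group.
- There are $L^2$ new items, each of weight $W^{(\ell)}$ and profit $KU_{\ell-1}$. The new items and knapsacks have *level* $\ell$.
- A new knapsack admits all new items and all items in the copies of its group. For this knapsack, each copy is one color, and the $k$-th new item has the color of a copy in the $k$-th block.

*Integer solutions.* A new knapsack either holds one new item and nothing else, or takes items from at most $K$ copies. A copy from which no new knapsack takes anything yields at most $V_{\ell-1}$. Any copy yields at most $V_{\ell-1}+U_{\ell-1}$. So each new knapsack adds at most $KU_{\ell-1}$ to a baseline of $V_{\ell-1}$ per copy, and we may take

$$V_\ell=\ell KL^2V_{\ell-1}+\ell LKU_{\ell-1}.$$

Consequently

$$T_\ell=KL^2(\ell T_{\ell-1}+U_{\ell-1}),\qquad U_\ell=KL^2(\ell+1-\ell/L)\,U_{\ell-1}>0 .$$

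Put $a_\ell=(\ell+1)T_\ell/U_\ell$ and $\kappa=L/(L-1)$. Since $\ell+1-\ell/L\ge(\ell+1)/\kappa$, we have $a_\ell\le\kappa(a_{\ell-1}+1)$. Equivalently, $a_\ell+L\le\kappa(a_{\ell-1}+L)$. From $a_0=1$ it follows that

$$\frac{T_L}{U_L}\le\kappa^L-\frac L{L+1}.$$

The right-hand side tends to $e-1$. Hence

$$\limsup_{L\to\infty}\frac{V_L}{T_L}\le\frac{e-2}{e-1}.\tag{4}$$

*A point of $Q$.* In $I_L$, let $x_{ij}=(1-1/L)/L^2$ on all admissible pairs. An item of level $\ell$ is admissible for $\ell L$ knapsacks of its own level, and for one group of $L$ knapsacks at each higher level. This makes $L^2$ knapsacks in all, so $x$ has profit $(1-1/L)T_L$.

Consider a knapsack $j$ of level $\ell$. Its $k$-th block together with the $k$-th new item has $K$ colors and weight $(1+1/L^2)W^{(\ell)}$. The characteristic vector of this set, multiplied by $1-1/L$, therefore lies in $R_j$. Averaging over $k$ shows $x^j\in R_j$.

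To see that $x\in P_{MKP}$, make the following uniform and independent choices.

1. Choose one collector in each group.
2. In each copy of $I_\ell$, $\ell\ge1$, choose an injection from its $\ell L$ new knapsacks to its $L^2$ new items. Give each non-collector its image.
3. For each item in no image, choose a level above its own. Give the item to the collector of the group that admits it at that level.

At level $L$ the injection is onto, so the last step is well defined. A collector can hold all the items in the copies of its group, so the capacities are respected.

An item of level $\ell$ goes to a given admissible knapsack of the same level with probability $(1-1/L)/L^2$. It goes to a given admissible knapsack of a higher level with probability

$$\Big(1-\frac\ell L\Big)\cdot\frac1{L-\ell}\cdot\frac1L=\frac1{L^2}.$$

Thus $x\in Q$, and (4) gives the claim. □

Since $Q\subseteq P_{COL}$, Lemmas 4.2 and 4.3 prove Theorem 4.1.

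## 5 The Linear Programming Relaxation

We now turn to $P_{LP}$, beginning with one knapsack. The proof passes between two optimal solutions of a Lagrangian relaxation, a standard device (see, for example, [10]).

**Theorem 5.1** *For a single knapsack, the gap of $P_{LP}$ is exactly 2 if $K\ge2$, and exactly 3 if $K=1$. Moreover, $P_{LP}\subseteq(1+1/K)P_{COL}$.*

**Proof:** Drop the index $j$ and fix $p\ge0$. We may assume there are at least $K$ colors, some possibly without items. For $\mu\ge0$ let

$$\varphi(\mu)=\max\{p(S)+\mu(W-O(S)):\ S\text{ has at most }K\text{ colors}\}.$$

Put $\bar p_i=p_i-\mu O_i$ and $g_c=\sum_{i:c(i)=c}\max\{\bar p_i,0\}$. Then $\varphi(\mu)$ is $\mu W$ plus the sum of the $K$ largest $g_c$. Every solution $(x,y)$ of the relaxation satisfies

$$px\le\mu W+\sum_cg_cy^c\le\varphi(\mu).$$

Let $\mu$ minimize the convex piecewise linear function $\varphi$, and call a set *optimal* if it attains $\varphi(\mu)$. The one-sided derivatives show that some optimal $S^-$ has $O(S^-)\le W$. If $\mu>0$, they also show that some optimal $S^+$ has $O(S^+)\ge W$. If $\mu=0$ or $O(S^+)=W$, then $\varphi(\mu)$ is the profit of a feasible set and all the upper bounds hold. So assume $O(S^+)>W$.

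An optimal set consists of $K$ parts, possibly empty, belonging to $K$ distinct colors with the largest values $g_c$. The part of color $c$ has $\bar p$-value $g_c$ and contains no item with $\bar p_i<0$.

Number the parts of $S^-$ and $S^+$ so that common colors have the same index. The colors occurring in only one of the two lists all have the $K$-th largest value of $g_c$. Replacing the parts of $S^-$ by those of $S^+$, one at a time, therefore produces only optimal sets. At some step we obtain optimal sets $C\cup B$ and $C\cup A$ with

$$O(C\cup B)\le W<O(C\cup A).$$

Here $C$ has at most $K-1$ colors. Each of $A$ and $B$ has at most one color and is disjoint from $C$.

We have $\varphi(\mu)=\mu W+\bar p(C\cup B)$, and $\bar p\ge0$ on $A\cup B\cup C$. Hence any subsets of $A\cup B\cup C$ that cover $C\cup B$, and whose weights sum to at least $W$, have profits summing to at least $\varphi(\mu)$.

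Choose a maximal $A'\subseteq A$ with $O(C\cup A')\le W$, and choose $a\in A\setminus A'$. The following feasible sets have the two required properties.

- If $K=1$, take $A'$, $B$ and $\{a\}$.
- If $K\ge2$ and $O(B\cup\{a\})\le W$, take $C\cup A'$ and $B\cup\{a\}$.
- If $K\ge2$ and $O(B\cup\{a\})>W$, take $C\cup B$ and $\{a\}$.

This proves the upper bounds 3 and 2.

Next, the convex combination of $\chi^{C\cup A}$ and $\chi^{C\cup B}$ that has weight $W$ has profit $\varphi(\mu)$ and at most $K+1$ colors. Keeping its $K$ most profitable colors gives a point of $P_{COL}$ with profit at least $\frac K{K+1}\varphi(\mu)$. This proves the inclusion.

Example 1 gives the lower bound 2. For $K=1$, take capacity $2q$ with $q\ge2$. There are $q$ items of weight $q+1$ in one color, and one item of weight 1 in another. With unit profits the integer optimum is 1. Giving each of the first $q$ items the value $2/(q+2)$, and the last the value $q/(q+2)$, yields a point of $P_{LP}$. Its profit $3q/(q+2)$ tends to 3. □

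**Corollary 5.2** *Allow any number of knapsacks.*

1. *For $K\ge2$, the gaps of $P_{LP}$ and $P_{LP}\cap P_{MKP}$ lie between $1/(1-\Omega)$ and $1/(1-e^{-1/2})$.*
2. *For equal capacities and $K\ge1$, the gap of $P_{LP}\cap P_{MKP}$ lies between $1/(1-\Omega)$ and $(1+1/K)/(1-\Omega)$.*
3. *For knapsack-dependent colors and $K\ge1$, the gap of $P_{LP}$ lies between $\frac{e-1}{e-2}$ and $(1+1/K)\frac{e-1}{e-2}$.*

**Proof:** The lower bounds follow from $Q\subseteq P_{LP}\cap P_{MKP}$ and Lemmas 3.4 and 4.3.

Let $x\in P_{LP}$. If $K\ge2$, Theorem 5.1 lets each knapsack independently offer a feasible set with marginals $x^j/2$. Since $1-e^{-\xi/2}\ge(1-e^{-1/2})\xi$ on $[0,1]$, Lemma 2.1 gives the first upper bound.

Applied to each knapsack, Theorem 5.1 also gives $\frac K{K+1}x\in P_{COL}$. This point is in $Q$ if $x\in P_{MKP}$. Theorems 3.1 and 4.1 give the other two upper bounds. □

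## 6 Summary and Conclusions

For one knapsack and $K\ge2$, color constraints do not increase the worst-case gap of the linear programming relaxation. For many knapsacks with assignment restrictions they do, even after the color choice in each knapsack has been convexified and every facet of $P_{MKP}$ has been added. The remaining gap is exactly $1/(1-\Omega)$ for equal capacities. It is exactly $(e-1)/(e-2)$ for arbitrary capacities with knapsack-dependent colors. A cutting plane method can guarantee more in these settings only by using inequalities that $Q$ does not satisfy.

Three questions are not settled here:

1. For unequal capacities with one fixed color per item, we know only that the gap of $Q$ lies between $2.3102$ and $2.3923$.
2. For $K=2$ and many knapsacks, we know only that the gap of $P_{LP}$ lies between $2.3102$ and $2.5415$.
3. The application in [5] maximizes assigned weight. Our upper bounds cover that objective, but our lower bounds use profits different from the weights. The gap for that objective may be smaller.
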